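# Inner semidefinite relaxations of strictly feasible quadratic integral inequalities on boxes: convergence, and polylogarithmic size at elliptic optima

Claude

*Autonomous unpublished manuscript*

***Abstract*— We minimize a linear cost subject to a homogeneous quadratic integral inequality on a box in $\mathbb R^n$, with coefficients that are polynomial in space and affine in the decision variables. The dimension, the number of unknown functions and the order of differentiation are arbitrary. The functions satisfy Dirichlet-type or free conditions on each face, and may obey side constraints that meet a closed-range assumption, such as incompressibility. We construct two linear matrix inequalities that imply the integral inequality. If the functional is coercive at some admissible point, the values of the resulting semidefinite programs converge to the true optimum. If a Gårding inequality also holds at a minimizer, matrices of size $O(\log^{2n}(1/\varepsilon))$ give a feasible point whose cost is within $\varepsilon$ of the optimum. The constants depend on the problem and are not optimized.**

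## I. INTRODUCTION

Energy methods reduce many questions about partial differential equations to the sign of a quadratic functional [1]–[3]. When the functional has tunable parameters, one is led to

$$
\mathrm{opt}:=\inf_{\gamma\in\Gamma}\ c^T\gamma\quad\text{s.t.}\quad \mathcal F\{u;\gamma\}:=\int_\Omega(\mathcal Du)^TF_\gamma(x)\,\mathcal Du\,\mathrm dx\ge0\quad\forall u\in H. \tag{1}
$$

Here $\Omega\subset\mathbb R^n$, the vector $\mathcal Du$ lists $u$ and its derivatives, $F_\gamma$ is affine in $\gamma$, and the convex set $\Gamma\subset\mathbb R^s$ is described by linear matrix inequalities (LMIs). Only a feasible $\gamma$ proves anything about the underlying equation, so one seeks *inner* approximations of the feasible set that lead to a semidefinite program (SDP).

Fantuzzi and Wynn [1, Theorem 1] derived such approximations from Legendre series, for $n=1$ and leading coefficients independent of $x$. They expected convergence but did not prove it. Their later work with Goulart and Papachristodoulou [2], also for $n=1$, admits variable leading coefficients. Its convergence theorem concerns outer approximations, whose points need not be feasible. Sum-of-squares relaxations [4]–[6] apply in higher dimensions. They are sharp for special classes, including Sturm–Liouville problems and Poincaré inequalities [5], but in general they provide only sufficient conditions.

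Verified numerics offers related bounds for a fixed operator. Lehmann–Goerisch enclosures can be very accurate, given prior spectral information [7]. Liu's spectral bounds for Schrödinger operators on boxes need no such information and have a gap $O(N^{-2})$ with $N$ modes per direction [8]. Liu has also enclosed the inf-sup constant of the divergence on rectangular polyhedra [9]. Chaumont-Frelet [10] certifies stability constants of second-order equations, taking a Gårding inequality as input.

This work gives inner LMI approximations of (1) on boxes of any dimension, for the class of problems in Section III-A. The leading coefficient matrix may depend on $x$ and $\gamma$ and, for $n\ge2$, may be indefinite. The approximations converge whenever (1) is strictly feasible. If a minimizer also satisfies a Gårding inequality, LMIs of size $O(N^{2n})$ have error $O(\mathrm e^{-\kappa N})$, despite singularities at edges and corners. No Gårding constant has to be supplied, because one of the LMIs certifies it. To our knowledge, no earlier inner relaxation has this convergence rate for such a class of multidimensional problems.

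As in [1], we pair a finite-dimensional condition with a condition on a remainder, although our LMIs differ from theirs even for $n=1$. The proofs adapt several known ideas:

- equilibrated fluxes [10], [11], commuting projections [12] and saturation estimates [13];
- the IMS localization formula [14], quasicentral approximate units [15] and spectral bounds from local finite sections [16];
- $hp$ approximation on geometric meshes [17], [18], complex dilations [19] and exponential weights [20].

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|\cdot\|_\omega$ for the norm on a subset $\omega$. For a closed subspace $V$, $P_V$ is the orthogonal projection onto $V$, and $U\ominus V:=U\cap V^\perp$. Degrees are counted in each variable separately. The sum of the absolute values of all coefficients of a polynomial matrix $F$ is $|F|$. A *polynomial operator* $A$ is the sum of multiplication by a polynomial matrix and an integral operator with polynomial kernel. The sum of the $W^{1,\infty}$ norms of this matrix and kernel is $\|A\|_{1,\infty}$. The constants $C>0$ and $\theta\in(0,1]$ may change from line to line.

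## II. MOTIVATING EXAMPLE

Let a polynomial field $\bar u$ be a steady solution of the forced incompressible Navier–Stokes equations in $\Omega=(-1,1)^3$, with viscosity $1/\gamma$. Perturbations $u$ are divergence-free and vanish on the walls. By the energy identity [3], the largest $\gamma$ for which $\|u\|$ can never increase solves

$$
\max\ \gamma\quad\text{s.t.}\quad\int_\Omega|\nabla u|^2+\gamma\,u^T(\nabla\bar u)u\,\mathrm dx\ge0\quad\forall u\in H^1_0(\Omega,\mathbb R^3),\ \operatorname{div}u=0. \tag{2}
$$

With walls on all sides, no Fourier transform reduces (2) to the one-dimensional setting of [1], [2]. Restricting $u$ to a subspace overestimates the maximum and so does not prove stability. Our relaxations give lower bounds.

## III. INNER SDP RELAXATIONS

Write $v=\mathcal Du$. Suppose that an operator $T$ differs from the identity by a finite-rank operator, and that $\langle(F_\gamma-\mu I)Tv,Tv\rangle\ge0$ for all admissible $v$. Subtracting this term from $\mathcal F$ leaves $\mu\|v\|^2$ plus a form of finite rank, which an LMI can control. We need a finite test for the hypothesis, and a choice of $T$ that is independent of $\gamma$ and loses very little.

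### A. Problem Class

Let $\Omega=(-1,1)^n$ and $u=(u_1,\dots,u_q)$. Fix orders $k_r\ge1$, put $k=\max_r k_r$, and define

$$
\mathcal Du=(\partial^\alpha u_r)_{r\le q,\ |\alpha|\le k_r}\in L^2(\Omega,\mathbb R^m).
$$

The matrix $F_\gamma(x)$ is symmetric, affine in $\gamma$, and polynomial of degree at most $d$ in $x$.

For each component $u_r$ and each face, choose an integer $b\in[0,k_r]$. Require the normal derivatives of $u_r$ of orders $0,\dots,b-1$ to vanish on that face, so $b=0$ imposes no condition. Let $H_b$ be the closure in $\prod_rH^{k_r}(\Omega)$ of the smooth functions on $\bar\Omega$ that satisfy these conditions. Set $J=\mathcal DH_b$ and $P=P_J$.

Given a constant matrix $B$ and a space $G$ of polynomial vector fields of degree at most $d$, we take

$$
H=\{u\in H_b:\ B\mathcal Du=0,\ \mathcal Du\perp G\},\qquad J_H=\mathcal DH.
$$

The following assumption is in force throughout.

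*Assumption 1:* Either the constraint involving $B$ is absent, or $BJ$ is closed in $L^2$ and its orthogonal complement is a finite-dimensional space of polynomials.

This holds for (2), since the divergence maps $H^1_0(\Omega,\mathbb R^n)$ onto the functions of mean zero [21, Ch. I].

We say that $\gamma$ has *margin* $\varepsilon$ if $\mathcal F\{u;\gamma\}\ge\varepsilon\|\mathcal Du\|^2$ on $H$. It is *strictly feasible* if it has a positive margin. It is *elliptic* if, for some $\mu_0>0$ and $\tau_0\ge0$, it satisfies the Gårding inequality

$$
\mathcal F\{u;\gamma\}+\tau_0\|u\|^2\ge\mu_0\|\mathcal Du\|^2\qquad\forall u\in H. \tag{3}
$$

### B. Multilevel Expansions

A *mesh* $\mathcal M$ is a partition of $[-1,1]$ into cells of length at most $1$, in which adjacent lengths differ by a factor of at most $3$. The *patch* $\omega_e$ of a cell $e$ is the closed union of $e$ and its neighbours. We use the same mesh in every coordinate. Let $X(\mathcal M,p)\subset L^2(\Omega,\mathbb R^m)$ be the space of possibly discontinuous piecewise polynomials of degree at most $p$.

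In Lemmas 1–3, the constants depend only on $n,m,k$.

*Lemma 1 (Commuting operators):* For every mesh and every $p\ge k$ there is a bounded operator $Q$ on $L^2(\Omega,\mathbb R^m)$ with the following properties.

1) $QJ\subset J$ and $Q^*J^\perp\subset J^\perp$. Both $Q$ and $Q^*$ have range in $X(\mathcal M,p+2k)$.
2) If $v\in J$ and $v-Qv=\mathcal Du$, then $u$ is orthogonal to all piecewise polynomials of degree at most $p$.
3) On each entry, $Q$ and $Q^*$ act as tensor products of one-dimensional operators $R$ that satisfy
$$
\|f-Rf\|_e\le Cp^C\|f-g\|_{\omega_e} \tag{4}
$$
on every cell $e$. Here $g=0$ is always allowed. If $\pm1\notin\omega_e$, then $g$ may be any polynomial of degree at most $p-k$.

*Proof:* See Appendix I. □

In particular, $\|R\|$ and $\|Q\|$ are at most $Cp^C$. Telescoping over the coordinates gives

$$
\|v-Qv\|+\|v-Q^*v\|\le Cp^C\max_{h,R}\|h-Rh\|, \tag{5}
$$

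where $h$ ranges over the entries of $v$, and $R$ over the factors acting on $h$.

Let $\mathcal M_j$ be obtained by bisecting every cell of $\mathcal M$ a total of $j$ times, and define

$$
X_j=X(\mathcal M_j,3k),\qquad J_j=J\cap X_j,\qquad Y_j=J_j\oplus(J^\perp\cap X_j).
$$

Write $\Pi_j=P_{Y_j}$, $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. These projections commute with $P$.

*Lemma 2 (Decay between levels):* For every mesh and all $j\ge i\ge0$:

1) $\|(I-\Pi_j)\xi\|\le C2^{-\theta(j-i)}\|\xi\|$ for $\xi\in X_i$.
2) $\|(I-\Pi_j)f\|\le C2^{-\theta j}\|f\|_{W^{1,\infty}}$ for Lipschitz $f$.
3) $\|(I-\Pi_j)A\Pi_i\|\le C2^{-\theta(j-i)}\|A\|_{1,\infty}$ for every polynomial operator $A$.
4) $\|u\|\le C2^{-\theta j}\|\mathcal Du\|$ if $\mathcal Du\in J\ominus J_j$.

*Proof:* See Appendix II. □

Consequently $\sum_j\Delta_j=I$ strongly, and

$$
\|\Delta_iA\Delta_j\|\le C2^{-\theta|i-j|}\|A\|_{1,\infty}. \tag{6}
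$$

This yields a localization formula. Let real numbers $\chi_{\nu j}$ satisfy $\sum_\nu\chi_{\nu j}^2=1$ and $\sum_\nu(\chi_{\nu i}-\chi_{\nu j})^2\le\beta(i-j)^2$. The operators $\chi_\nu=\sum_j\chi_{\nu j}\Delta_j$ preserve $J$, and

$$
\Big|\langle Av,v\rangle-\sum_\nu\langle A\chi_\nu v,\chi_\nu v\rangle\Big|\le C\beta\|A\|_{1,\infty}\|v\|^2. \tag{7}
$$

Indeed, the difference equals $\frac12\sum_{i,j,\nu}(\chi_{\nu i}-\chi_{\nu j})^2\langle A\Delta_iv,\Delta_jv\rangle$, so (6) and Schur's test apply.

### C. A Finite Test for the Remainder

Let $V_\ell$ denote the space $J_\ell$ built from the mesh with nodes $-1,0,1$. Non-negativity on $V_\ell$ implies near non-negativity on all of $J$, with no ellipticity assumption.

*Lemma 3 (Finite test):* Let $\ell\ge6$ and let $A(x)$ be a symmetric polynomial matrix. If $\langle Aw,w\rangle\ge0$ for all $w\in V_\ell$, then

$$
\langle Av,v\rangle\ge-C\ell^{-2}\|A\|_{1,\infty}\|v\|^2\qquad\forall v\in J.
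$$

*Proof:* See Appendix III. □

### D. Relaxation of the Integral Inequality

Fix integers $\ell\ge6$ and $N\ge2$. Let $\mathcal G$ be the geometric mesh with nodes $\pm1$ and $\pm(1-2^{-i})$, $0\le i\le N$. Put

$$
Z=X(\mathcal G,N+3k),\qquad W=J\cap Z.
$$

Cut every cell of $\mathcal G$ at the relative positions $i^2/(2N^2)$ and $1-i^2/(2N^2)$, $0\le i\le N$. This gives a mesh $\mathcal M$ with $4N(N+1)$ cells. From now on, $X_j$, $J_j$, $Y_j$ and $\Pi_j$ refer to this mesh unless stated otherwise.

*Lemma 4 (Graded spaces):*

1) $\|(I-\Pi_j)\xi\|\le C2^{-\theta j}\|\xi\|$ for all $\xi\in Z$, with constants depending only on $n,m,k$.
2) In this part, some orders $k_r$ may be zero. Let $A$ be a polynomial operator with $PAP$ invertible on $J$. Let $f$ be a polynomial field, and let $z\in J$ satisfy $Az-f\in J^\perp$. Let $h=\psi_0+\psi^Tz$ with $\psi_0,\psi$ polynomial. If $R$ satisfies (4) on $\mathcal G$ with $p=N+k$ and acts in any one variable, then
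$$
\|h-Rh\|\le C\mathrm e^{-\kappa N}\big(\|\psi_0\|+\|\psi\|\|f\|\big).
$$
Here $C$ and $\kappa>0$ depend only on $n,m,k$ and on upper bounds for the degrees, $\|A\|_{1,\infty}$ and $\|(PAP|_J)^{-1}\|$.

*Proof:* See Appendix IV. □

Define

$$
T_0=I-\frac1\ell\sum_{j=\ell}^{2\ell-1}P_{J_j},\qquad T=T_0(I-P_W),\qquad E=I-T. \tag{8}
$$

Then $\|T\|\le1$ and $TJ\subset J\ominus J_\ell$. Both $E$ and $E^*$ have range in $W+J_{2\ell}$, so $E$ vanishes on $J^\perp$. The factor $I-P_W$ provides exponential accuracy. The averaging in $T_0$ weakens the coupling between retained modes and remainder, which is the obstacle to variable leading coefficients identified in [1, Sec. IV].

Next, define

$$
U=X(\mathcal G,N+3k+d)+X(\mathcal M_{3\ell},3k+d),
$$
$$
S=(J^\perp\cap Z)+(J^\perp\cap X_{3\ell})+B^TBZ+G.
$$

Note that $S\subset U$ and $S\perp J_H$.

Finally, introduce scalar variables

$$
\mu\ge0,\qquad\tau\ge0,\qquad t\ge\tau+|F_\gamma|. \tag{9}
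$$

Write $F=F_\gamma+\tau B^TB$, and let $M$ be the diagonal $0$–$1$ matrix that selects the undifferentiated entries of $\mathcal Du$. Our relaxation consists of the two conditions

$$
\mathcal B(v):=\langle Fv,v\rangle-\langle(F-\mu I)Tv,Tv\rangle\ge0\qquad\forall v\in U\ominus S, \tag{10a}
$$
$$
\langle(F+\tau M)w,w\rangle\ge(\mu+C_*t\ell^{-2})\|w\|^2\qquad\forall w\in V_\ell. \tag{10b}
$$

The integer $C_*\ge1$ depends only on $n,m,k,d,B$ and is fixed in the proof below. In any bases, (10a) and (10b) are LMIs in $(\gamma,\mu,\tau,t)$ of size at most $C8^{n\ell}N^{2n}$. Let $\mathcal T_{\ell,N}$ be the set of $\gamma$ for which (9) and (10) can be satisfied.

***Theorem 1:*** For the class of Section III-A, under Assumption 1, the following hold.

1) For all $\ell\ge6$ and $N\ge2$, every $\gamma\in\mathcal T_{\ell,N}$ satisfies $\mathcal F\{u;\gamma\}\ge0$ on $H$.
2) Given $\mu_0>0$ and $\tau_0,t_0\ge0$, there are $\ell_0,N_0,C,\kappa>0$ such that, for all $\ell\ge\ell_0$ and $N\ge N_0$, the set $\mathcal T_{\ell,N}$ contains every $\gamma$ that satisfies (3), has $|F_\gamma|\le t_0$, and has margin $C\mathrm e^{-\kappa N}$.

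*Proof:* Part 2 is proved in Appendix V. For part 1, put

$$
A=F+\tau M-(\mu+C_*t\ell^{-2})I.
$$

Since $V_\ell\ne\{0\}$, condition (10b) forces $\mu+C_*t\ell^{-2}\le Ct$. Hence $\|A\|_{1,\infty}\le Ct$, with $C$ independent of $C_*$. Lemma 3 and Lemma 2(4) give, for $y\in J\ominus J_\ell$,

$$
\langle Fy,y\rangle\ge\big(\mu+C_*t\ell^{-2}-Ct\ell^{-2}-Ct4^{-\theta\ell}\big)\|y\|^2.
$$

Choose $C_*\ge C+C\sup_\ell\ell^24^{-\theta\ell}$. Then $\langle(F-\mu I)Tv,Tv\rangle\ge0$ for all $v\in J$.

Now let $u\in H$ and $v=\mathcal Du$. Since $Bv=0$, we have $\mathcal F\{u;\gamma\}=\langle Fv,v\rangle\ge\mathcal B(v)$. Moreover,

$$
\mathcal B(v)=\mu\|v\|^2+2\langle(F-\mu I)Ev,v\rangle-\langle(F-\mu I)Ev,Ev\rangle. \tag{11}
$$

Because $Ev=EP_Uv$ and $(F-\mu I)Ev\in U$, this gives

$$
\mathcal B(v)=\mathcal B(P_Uv)+\mu\|v-P_Uv\|^2.
$$

As $P_Uv\in U\ominus S$, condition (10a) completes the proof. □

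Let $\mathrm{opt}_{\ell,N}$ be the value of the SDP $\inf\{c^T\gamma:\gamma\in\Gamma\cap\mathcal T_{\ell,N}\}$. By part 1, $\mathrm{opt}_{\ell,N}\ge\mathrm{opt}$.

***Corollary 1:*** In the setting of Theorem 1, suppose that $\Gamma$ contains a strictly feasible point.

1) $\mathrm{opt}_{\ell,N}\to\mathrm{opt}$ as $\min(\ell,N)\to\infty$.
2) If (1) has an elliptic minimizer, there are $\ell_0,N_0,C,\kappa>0$ such that
$$
0\le\mathrm{opt}_{\ell,N}-\mathrm{opt}\le C\mathrm e^{-\kappa N}\qquad(\ell\ge\ell_0,\ N\ge N_0).
$$
With $\ell=\ell_0$, accuracy $\varepsilon$ is therefore reached by LMIs of size $O(\log^{2n}(1/\varepsilon))$.

*Proof:* Let $\gamma^\circ\in\Gamma$ have margin $\varepsilon_0>0$, and let $\gamma\in\Gamma$ be feasible. For $0<\lambda\le1$, the point $\gamma_\lambda=(1-\lambda)\gamma+\lambda\gamma^\circ$ has margin $\lambda\varepsilon_0$, and is therefore elliptic. By Theorem 1, it lies in $\mathcal T_{\ell,N}$ for all large $\ell$ and $N$. Letting $\lambda\to0$ and taking the infimum over $\gamma$ proves part 1.

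If $\gamma$ is a minimizer satisfying (3), every $\gamma_\lambda$ satisfies (3) with constants $\min(\mu_0,\varepsilon_0)$ and $\tau_0$. Also, $|F_{\gamma_\lambda}|$ is bounded. Theorem 1 then applies uniformly in $\lambda$, and we take $\lambda=C\mathrm e^{-\kappa N}/\varepsilon_0$. □

*Remark 1:* The LMIs can be assembled by finite linear algebra. The space $J\cap X(\mathcal M,p)$ consists of the vectors $\mathcal Du$ for which each $u_r$ is a tensor-product $C^{k_r-1}$ spline of degree at most $p$ satisfying the boundary conditions.

An element of $X(\mathcal M,p)$ lies in $J^\perp$ exactly when it is orthogonal to $J\cap X(\mathcal M,p+2k)$. To see this, interpolate a smooth $u_r$ in each variable, matching nodal derivatives of order below $k_r$ and cell moments up to degree $p$. Integration by parts shows that the inner products of $\mathcal Du$ with $X(\mathcal M,p)$ are unchanged.

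Rational data thus give rational LMIs. Slack variables, whose number is independent of $\ell$ and $N$, make (9) linear.

*Remark 2:* Appendices I–III use no compactness argument, so an admissible $C_*$ can be computed from them. The level $\ell_0$ need not be known. Every $\ell\ge6$ gives valid bounds, and letting $\ell$ grow arbitrarily slowly with $N$ retains the rate in Corollary 1(2).

## IV. EXTENSIONS

Any box is mapped to $\Omega$ by rescaling the coordinates, and several inequalities can be combined by concatenating their unknown functions.

The functional may also contain face integrals of quadratic forms $\varphi$ with polynomial coefficients, involving derivatives of each $u_r$ of order below $k_r$. Indeed,

$$
\int_{\{x_i=\pm1\}}\varphi=\int_\Omega\partial_i\Big(\frac{x_i\pm1}2\,\varphi\Big)\,\mathrm dx. \tag{12}
$$

For $n=1$, our class contains all the homogeneous boundary conditions of [1], including those that couple the endpoints. Boundary values of $\partial^{k_r}u_r$ can be changed arbitrarily by perturbations that are small in $H^{k_r}$ and preserve the lower boundary values. After taking the closure, only those combinations of the conditions that involve lower derivatives remain. Identity (12), applied to these derivatives, writes each such condition as $\langle g,\mathcal Du\rangle=0$ with $g$ polynomial. We can therefore take $b=0$ and place the conditions in $G$.

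Our proofs do not cover general domains, or periodic conditions when $n\ge2$.

## V. EXAMPLES

### A. Energy Stability

In (2), the point $\gamma=0$ is strictly feasible by Poincaré's inequality, and every $\gamma$ is elliptic. The feasible set is closed, so a finite optimum is attained. In that case Corollary 1 gives lower bounds on the energy stability limit with error $\varepsilon$ from LMIs of size $O(\log^6(1/\varepsilon))$.

### B. Korn's Inequality

For $n\ge2$, consider maximizing $\gamma$ subject to

$$
\int_\Omega|\operatorname{sym}\nabla u|^2+|u|^2-\gamma|\nabla u|^2\,\mathrm dx\ge0\qquad\forall u\in H^1(\Omega,\mathbb R^n).
$$

When $\gamma>0$, the leading form is negative on skew matrices. A pointwise condition on the remainder, such as [1, (29b)], would therefore reject every $\gamma>0$. However, $\gamma=0$ is strictly feasible by Korn's second inequality, so our lower bounds converge to the best constant. We do not claim that this optimum is elliptic.

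### C. A Degenerate Optimum

Minimize $\gamma$ subject to $\int_{-1}^1(x^2+\gamma)(u')^2\,\mathrm dx\ge0$ on $H_0^1$. The point $\gamma=1$ is strictly feasible, and the minimizer $\gamma=0$ is not elliptic. Testing (10b) with the hat function supported on $[-2^{-\ell},2^{-\ell}]$, and using $t\ge1+\tau$, gives

$$
\gamma\ge(1+\tau)(\ell^{-2}-4^{-\ell})\ge\tfrac12\ell^{-2}
$$

for every $N$. For these relaxations, ellipticity therefore cannot be removed from Corollary 1(2).

## VI. CONCLUSION

Strictly feasible quadratic integral inequalities in the class of Section III-A admit convergent inner SDP relaxations in every dimension. At an elliptic minimizer, the required size is polylogarithmic in the inverse error. These results are asymptotic: $C_*$ and $\ell_0$ may be large, and we report no computations. Practical constants and better rates at degenerate optima remain to be found.

## APPENDIX I
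## PROOF OF LEMMA 1

We use the following standard inequalities for polynomials $\xi$ of degree at most $p$ on $[-1,1]$, $p\ge1$ [17]:

$$
\|\xi\|_\infty\le Cp\|\xi\|,\qquad\|\xi'\|\le Cp^2\|\xi\|,\qquad\|\sqrt{1-x^2}\,\xi'\|\le Cp\|\xi\|. \tag{13}
$$

We first treat one variable and one component, of order $k_r\ge0$.

*Construction.* For each node $y$, choose an adjacent cell. Let $\varphi_y$ be the $L^2$ projection of $u$ onto polynomials of degree at most $p$ on that cell. Assign to $y$ the data $\varphi_y^{(i)}(y)$, $i<k_r$. At $y=\pm1$, replace by zero the data that the boundary conditions require to vanish. On each cell $e$, let $R_0u$ be the polynomial of degree at most $p+2k_r$ with these endpoint data and with the same moments as $u$ up to degree $p$.

After rescaling $e$ to $[-1,1]$, this polynomial is $h+(1-x^2)^{k_r}\xi$. Here $h$ is the Hermite interpolant of the endpoint data, and $\xi$ is the unique polynomial of degree at most $p$ such that

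$$
\int(1-x^2)^{k_r}\xi\varphi=\int(u-h)\varphi\qquad\text{whenever }\deg\varphi\le p.
$$

By (13), at least half of $\int\xi^2$ comes from points at distance at least $1/(Cp^2)$ from $\pm1$. Taking $\varphi=\xi$ gives $\|\xi\|\le Cp^{2k_r}\|u-h\|$. Since (13) also bounds the nodal data,

$$
\|R_0u\|_e\le Cp^C\|u\|_{\omega_e}.
$$

On $e$, the operator $R_0$ reproduces every polynomial of degree at most $p$ that satisfies the boundary conditions, if any, at the ends of $e$.

*Derivatives.* For $1\le a\le k_r$, define $R_af=\partial^aR_0\tilde f$ on $e$, where $\tilde f$ is an $a$-fold antiderivative of $f$. If $e$ contains $1$ or $-1$, choose the antiderivative whose derivatives of order below $a$ vanish there. Otherwise the choice is irrelevant, by polynomial reproduction.

The Taylor polynomials at $\pm1$ of a smooth function inherit its boundary conditions at that point. Hence

$$
\partial^aR_0u=R_a\partial^au \tag{14}
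$$

for smooth $u$ satisfying the boundary conditions.

Taking $\tilde f$ to vanish to order $a$ at an end of $e$, and using (13), gives $\|R_af\|_e\le Cp^C\|f\|_{\omega_e}$. Also, $R_a$ reproduces polynomials of degree at most $p-a$ on cells that do not contain $\pm1$. This proves (4) for $R_a$, $0\le a\le k_r$.

*Adjoints.* On $e$, the function $R_af$ depends only on the cell moments of $f$ in $\omega_e$ up to degree $p+a$. Thus $R_a^*$ has piecewise polynomial range of degree at most $p+a$, and satisfies the same local bound as $R_a$.

Suppose that $\pm1\notin\omega_e$ and that $f$ is supported in $e$. On each side of $e$, $\tilde f$ is a polynomial of degree below $a$ (for $a=0$, take $\tilde f=f$). So $R_af$ is supported in $\omega_e$, and the derivatives of $R_0\tilde f-\tilde f$ of order below $a$ vanish at the ends of $\omega_e$. For $\deg g\le p$, moment preservation gives

$$
\int_{\omega_e}g\,(R_af-f)=(-1)^a\int_{\omega_e}g^{(a)}(R_0\tilde f-\tilde f)=0.
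$$

Hence $R_a^*g=g$ on $e$, and (4) holds for $R_a^*$.

*Several variables.* Let $Q$ act on the entry $(r,\alpha)$ as $R_{\alpha_1}\otimes\dots\otimes R_{\alpha_n}$, with the boundary conditions of $u_r$ in each direction. For smooth $u\in H_b$, identity (14) gives $Q\mathcal Du=\mathcal D\hat u$, where $\hat u_r=(R_0\otimes\dots\otimes R_0)u_r$.

Each $\hat u_r$ is a sum of products of one-dimensional splines, and each spline is an $H^{k_r}$ limit of smooth functions with the same boundary conditions. So $\hat u\in H_b$. Density gives $QJ\subset J$, and duality gives $Q^*J^\perp\subset J^\perp$. Part 2 holds because every factor $R_0$ preserves cell moments. □

## APPENDIX II
## PROOF OF LEMMA 2

Let $Q_j$ be the operator of Lemma 1 for $\mathcal M_j$ and $p=k$. Then $\|Q_j\|\le C$, and both $Q_j$ and $Q_j^*$ have range in $X_j$.

*Part 1.* Let $\xi\in X_i$, and apply (4) on $\mathcal M_{i+\nu}$. On patches in the interior of a cell of $\mathcal M_i$, take $g$ constant. By Poincaré's inequality and (13), these patches contribute at most $C2^{-\nu}\|\xi\|$.

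On the remaining patches take $g=0$. They occupy a fraction $O(2^{-\nu})$ of each cell of $\mathcal M_i$, so by (13) they contribute at most $C2^{-\nu/2}\|\xi\|$. By (5), we can fix $\nu\ge1$, depending only on $n,m,k$, so that $Q=Q_{i+\nu}$ satisfies

$$
\|\xi-Q\xi\|+\|\xi-Q^*\xi\|\le\tfrac12\|\xi\|.
$$

The vector $y=QP\xi+Q^*(I-P)\xi$ lies in $Y_{i+\nu}$ and has norm at most $C\|\xi\|$. Moreover,

$$
\langle\xi,y\rangle=\langle Q^*\xi,P\xi\rangle+\langle Q\xi,(I-P)\xi\rangle\ge\tfrac12\|\xi\|^2.
$$

Therefore $\|\Pi_{i+\nu}\xi\|\ge\|\xi\|/(2C)$, so $\|(I-\Pi_{i+\nu})\xi\|\le\rho\|\xi\|$ for a fixed $\rho<1$. The residual belongs to $X_{i+\nu}$, so the argument can be repeated. This proves part 1.

*Parts 2 and 3.* Taking cell averages of $f$ gives $\operatorname{dist}(f,X_l)\le C2^{-l}\|f\|_{W^{1,\infty}}$. Averaging the matrix and kernel of $A$ gives

$$
\operatorname{dist}(A\Pi_iv,X_l)\le C2^{-l}\|A\|_{1,\infty}\|v\|\qquad(l\ge i).
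$$

Apply part 1 to the approximants, with $l=\lceil j/2\rceil$ and $l=\lceil(i+j)/2\rceil$ respectively, and halve $\theta$.

*Part 4.* By duality, part 1 implies

$$
\|P_{X_l}v\|\le C2^{-\theta(j-l)}\|v\|\qquad\text{if }\Pi_jv=0,\ l\le j. \tag{15}
$$

This applies to $v=\mathcal Du\in J\ominus J_j$. Since every $k_r\ge1$, the function $u$ differs from its cell averages on $\mathcal M_l$ by at most $C2^{-l}\|v\|$. Taking $l=\lceil j/2\rceil$ completes the proof. □

Parts 1–3, and hence (6), remain valid when some $k_r=0$.

## APPENDIX III
## PROOF OF LEMMA 3

Here level $j$ refers to the uniform grid of side $2^{-j}$. Normalize $\|A\|_{1,\infty}=1$ and put $L=\lfloor\ell/6\rfloor$. We split $v$ into pieces localized in scale and position, and enlarge each piece until $V_\ell$ resolves it.

*Localization in scale.* For $\nu\ge0$, set $\chi_{\nu j}=\cos\big(\frac\pi2(j/L-\nu)\big)$ if $|j-\nu L|<L$, and $\chi_{\nu j}=0$ otherwise. Then (7) holds with $\beta=\pi^2/(4L^2)$, and $\sum_\nu\|\chi_\nu v\|^2=\|v\|^2$. It suffices to show that each $w=\chi_\nu v$ satisfies

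$$
\langle Aw,w\rangle\ge-C2^{-\theta L}\|w\|^2. \tag{16}
$$

We have $w\in J_{(\nu+1)L}$. For $\nu\le5$ this space lies in $V_\ell$, and (16) is immediate.

Let $\nu\ge6$ and $i=(\nu-2)L$. Since $\Pi_{(\nu-1)L}w=0$ and $Q_i=Q_iP_{X_i}$, estimate (15) gives $\|Q_iw\|\le C2^{-\theta L}\|w\|$. So it is enough to prove (16) for

$$
w'=w-Q_iw=\mathcal Du\in J_{(\nu+1)L}.
$$

By Lemma 1(2) and the higher-order Poincaré inequality, every union $\omega$ of cubes of level $i$ satisfies

$$
\|\partial^\alpha u_r\|_\omega\le C2^{-i(k_r-|\alpha|)}\|w'\|_\omega\qquad(|\alpha|\le k_r). \tag{17}
$$

*Localization in position.* Fix $\phi\in C_c^\infty((-1,1)^n)$ such that the squares of its integer translates sum to $1$. Put $h=2^{L-i}$. For $y\in h\mathbb Z^n\cap\bar\Omega$, define

$$
\phi_y=\phi\big((\cdot-y)/h\big),\qquad\omega_y=\Omega\cap\big(y+(-h,h)^n\big),\qquad a_y=\|w'\|_{\omega_y}.
$$

Then

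$$
\langle Aw',w'\rangle=\sum_y\langle A\phi_yw',\phi_yw'\rangle,\qquad\sum_ya_y^2\le2^n\|w'\|^2. \tag{18}
$$

*Enlargement.* Put $h'=2^{-L}$ and $\lambda=h/h'$. Obtain $y'\in h'\mathbb Z^n$ by rounding each coordinate of $y$ towards zero. The points $y$ and $y'$ lie on exactly the same faces of $\Omega$. Hence $\Phi(x)=y+\lambda(x-y')$ maps $\omega'=\Omega\cap(y'+(-h',h')^n)$ onto $\omega_y$ and respects those faces. Define on $\omega'$, and extend by zero,

$$
\tilde u_r=\lambda^{n/2-k_r}(\phi_yu_r)\circ\Phi,\qquad\hat v=\lambda^{n/2}(\phi_yw')\circ\Phi.
$$

Then $\tilde u\in H_b$ and $\|\hat v\|\le a_y$.

Apply Leibniz's rule and (17). Since $2^{-i}/h=2^{-L}$, the entries of $\mathcal D\tilde u$ and $\hat v$ with $|\alpha|=k_r$ differ by at most $C2^{-L}a_y$. Since $2^{-i}\le2^{-i}/\lambda=2^{-2L}$, all other entries of both vectors have norm at most $C2^{-2L}a_y$. Thus

$$
\|\mathcal D\tilde u-\hat v\|\le C2^{-L}a_y.
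$$

The map $\Phi$ sends cubes of level $5L$ to cubes of level $(\nu+1)L$, on which $w'$ has degree at most $3k$. On each cube of level $5L$, the function $\phi_y\circ\Phi$ varies by at most $C2^{-4L}$. Hence $\operatorname{dist}(\hat v,X_{5L})\le C2^{-4L}a_y$, and Lemma 2(1) gives

$$
\|\hat v-\Pi_{6L}\mathcal D\tilde u\|\le C2^{-\theta L}a_y.
$$

Because $\Pi_{6L}\mathcal D\tilde u\in V_\ell$, the hypothesis yields $\langle A\hat v,\hat v\rangle\ge-C2^{-\theta L}a_y^2$.

Finally, $|\Phi(x)-x|\le C2^{-L}$ on $\omega'$. A change of variables shows that $\langle A\hat v,\hat v\rangle$ differs from $\langle A\phi_yw',\phi_yw'\rangle$ by at most $C2^{-L}a_y^2$. Summing with (18) proves (16). □

## APPENDIX IV
## PROOF OF LEMMA 4

*Part 1.* Rescale a cell of $\mathcal G$ to $[-1,1]$. The cell of $\mathcal M_l$ containing $x$ then has length at most

$$
C2^{-l}\big(N^{-1}\sqrt{1-x^2}+N^{-2}\big).
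$$

Poincaré's inequality in each variable and (13) give $\operatorname{dist}(\xi,X_l)\le C2^{-l}\|\xi\|$ for $\xi\in Z$. Apply Lemma 2(1) with $l=\lceil j/2\rceil$.

*Part 2.* We first prove that, for some $\vartheta>0$, every coordinate $i$, all integers $\nu\ge0$ and all $0<\delta\le1$,

$$
\|(1-x_i^2)^\nu\partial_i^\nu z\|\le C^{\nu+1}\nu!\,\|f\|, \tag{19a}
$$
$$
\|z\|_{\{|x_i|>1-\delta\}}\le C\delta^\vartheta\|f\|. \tag{19b}
$$

*Proof of (19a).* For real $|\lambda|\le1/4$, let $\Phi_\lambda$ replace $x_i$ by $x_i+\lambda(1-x_i^2)$. This diffeomorphism of $\bar\Omega$ preserves each face, so composition with it is an isomorphism of $H_b$. By the chain rule,

$$
(\mathcal Du)\circ\Phi_\lambda=\Lambda_\lambda\,\mathcal D(u\circ\Phi_\lambda).
$$

Here $\Lambda_0=I$, and the entries of $\Lambda_\lambda$ are polynomials in $\lambda$ and $(1-2\lambda x_i)^{-1}$. Write $z\circ\Phi_\lambda=\Lambda_\lambda z_\lambda$ with $z_\lambda\in J$.

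Changing variables in the equations $\langle Az-f,y\rangle=0$, $y\in J$, gives $PA_\lambda z_\lambda=Pf_\lambda$. The new right-hand side is $f_\lambda=(1-2\lambda x_i)\Lambda_\lambda^T(f\circ\Phi_\lambda)$. The matrix and kernel of $A_\lambda$ are likewise obtained by composing with $\Phi_\lambda$ and multiplying by $\Lambda_\lambda^T$, $\Lambda_\lambda$ and Jacobians.

Because the data are polynomial, $A_\lambda$ and $f_\lambda$ extend to bounded holomorphic functions of complex $|\lambda|<1/4$, with $A_0=A$. A Neumann series shows that $z\circ\Phi_\lambda$ extends to a holomorphic $L^2$-valued function on a disc of radius $1/C$, bounded by $C\|f\|$. Its $\nu$th derivative at $\lambda=0$ equals $(1-x_i^2)^\nu\partial_i^\nu z$ in the sense of distributions. Cauchy's estimates give (19a).

*Proof of (19b).* In this paragraph we use the uniform grids. The operator $\tilde A=PAP+I-P$ is invertible on $L^2$ and satisfies $\tilde Az=Pf$. By (6), $\|\Delta_j\tilde A\Delta_{j'}\|\le C2^{-\theta|j-j'|}$. For $0<\eta<\theta$, let $\Theta_l=\sum_j2^{\eta\min(j,l)}\Delta_j$. Schur's test gives

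$$
\|\Theta_l\tilde A\Theta_l^{-1}-\tilde A\|\le C\sum_{j\ge1}(2^{\eta j}-1)2^{-\theta j}.
$$

For a sufficiently small fixed $\eta$, the operator $\Theta_l\tilde A\Theta_l^{-1}$ therefore has an inverse bounded uniformly in $l$. By Lemma 2(2),

$$
\|\Theta_lz\|\le C\|\Theta_lf\|\le C\|f\|,
$$

so $\|(I-\Pi_l)z\|\le C2^{-\eta l}\|f\|$. Since $\Pi_lz\in X_l$, its norm on $\{|x_i|>1-\delta\}$ is at most $C(2^l\delta)^{1/2}\|f\|$. Choosing $2^l$ comparable to $\delta^{-1/2}$ proves (19b).

*Approximation.* By Leibniz's rule, $h$ satisfies (19) with $\|f\|$ replaced by $a=\|\psi_0\|+\|\psi\|\|f\|$. Apply (4) in the variable $x_i$ and integrate over the others. The patches containing $\pm1$ lie within $2^{2-N}$ of those points. With $g=0$, they contribute at most $CN^C2^{-\vartheta N}a$.

For the other patches, we use the standard bound [17] that the Legendre truncation of degree $N$ of $\varphi\in H^\nu(-1,1)$, $\nu\le N+1$, has squared $L^2$ error at most

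$$
\frac{(N+1-\nu)!}{(N+1+\nu)!}\,\|\varphi^{(\nu)}\|^2.
$$

On an interval $\omega$ and for $\nu\le N/2$, the error is thus at most $(|\omega|/N)^\nu\|\varphi^{(\nu)}\|_\omega$. Each of these patches satisfies $|\omega|\le7\min_\omega(1-x_i^2)$. By (19a), together they contribute at most $CN^C(C_1\nu/N)^\nu a$, for some $C_1\ge1$. Take $\nu=\lfloor N/(\mathrm eC_1)\rfloor$ and absorb $N^C$ into the exponentials. □

## APPENDIX V
## PROOF OF THEOREM 1, PART 2

Constants in this appendix depend on $\mu_0,\tau_0,t_0,d$ and the data defining $H$, but not on $\gamma$, $\ell$ or $N$. Let $\varepsilon$ be a margin of $\gamma$.

*Step 1: condition (10b).* By Assumption 1, the map $v\mapsto(Bv,P_Gv)$ from $J$ to $BJ\times G$ has closed range. Its kernel is $J_H$, so

$$
\operatorname{dist}(v,J_H)\le C(\|Bv\|+\|P_Gv\|)\qquad(v\in J).
$$

For $v=\mathcal Du$ and every $\eta>0$, we have $\|P_Gv\|\le\eta\|v\|+C_\eta\|u\|$. This follows by approximating a basis of $G$ with compactly supported smooth fields and integrating by parts. Also, (3) and Young's inequality give

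$$
\langle(F_\gamma+\tau_0M)v,v\rangle\ge\tfrac12\mu_0\|v\|^2-C\operatorname{dist}(v,J_H)^2\qquad(v\in J).
$$

Hence, with $\mu=\mu_0/12$ and a sufficiently large fixed $\tau$,

$$
\langle(F+\tau M)v,v\rangle\ge3\mu\|v\|^2\qquad(v\in J).
$$

Set $t=\tau+t_0$. Then (9) holds, and (10b) holds once $C_*t\ell^{-2}\le2\mu$.

Let $K$ be $\tau$ times the orthogonal projection onto polynomial fields of degree at most $p_0$. For a sufficiently large fixed $p_0$, the Legendre bound of Appendix IV gives $\tau\|u\|^2\le\langle Kv,v\rangle+\mu\|v\|^2$. Thus

$$
\langle(F+K)v,v\rangle\ge2\mu\|v\|^2\qquad(v\in J). \tag{20}
$$

It remains to prove $\mathcal B(v)\ge0$, which we do for every $v\perp S$. Write $v=v_J+v_\perp$ with $v_J=Pv$. By the definition of $S$,

$$
v_\perp\perp Y_{3\ell},\qquad v_\perp\perp J^\perp\cap Z. \tag{21}
$$

*Step 2: the part resolved by $Z$.* By (20), there is a unique $z\in J_H$ with $(F+K)z-Kv_J\perp J_H$. Put $y=v_J-z$. The closed range theorem provides $\pi\in BJ$ and $g\in G$ such that, with $\zeta=B^T\pi+g$,

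$$
\sigma:=Fz-Ky-\zeta\in J^\perp,\qquad\|z\|+\|y\|+\|\pi\|+\|g\|\le C\|v\|. \tag{22}
$$

Regard the entries of $\pi$ as additional components of order zero, and consider the polynomial operator

$$
\hat A=\begin{bmatrix}F+K&-B^T\\ B&P_{(BJ)^\perp}\end{bmatrix}.
$$

If $B$ is absent, omit $\pi$ and the second block row and column. The compression of $\hat A$ to $J\times L^2$ is the direct sum of the identity on $(BJ)^\perp$ and a saddle-point operator on $J\times BJ$. The latter has a uniformly bounded inverse, because its first block is coercive by (20) and $B:J\to BJ$ is onto [21, Ch. I, §4].

Moreover, $\hat A(z,\pi)-(Kv_J+g,0)=(\sigma,0)$ is orthogonal to $J\times L^2$, and $Kv_J+g$ is a polynomial of bounded degree. Lemma 4(2) therefore applies to all entries of $z$, $\sigma$ and $B^T\pi$.

Let $Q$ be the operator of Lemma 1 for $\mathcal G$ and $p=N+k$. By (5), after decreasing $\kappa$,

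$$
\|z-Qz\|+\|\sigma-Q^*\sigma\|+\operatorname{dist}(B^T\pi,Z)\le C\delta\|v\|,\qquad\delta:=\mathrm e^{-\kappa N}.
$$

Here $Qz\in W$ and $Q^*\sigma\in J^\perp\cap Z$. Also $P_ZB^T\pi\in B^TBZ\subset S$, because $P_Z$ acts entrywise and the matrices $B^T$ and $B^TB$ have the same range. Using $TW=\{0\}$, (21) and $v\perp S$, we obtain

$$
\|Tz\|\le C\delta\|v\|,\qquad|\langle\sigma,v_\perp\rangle|+|\langle\zeta,v\rangle|\le C\delta\|v\|^2. \tag{23}
$$

*Step 3: the remainder.* Since $T_0$ vanishes on $J_\ell$, Lemma 4(1) gives

$$
\|T-T_0\|=\|T_0P_W\|\le C2^{-\theta\ell}.
$$

On $J$, the operator $T_0$ equals $\sum_j\chi_{1j}\Delta_j$ with $\chi_{1j}=\min\{1,(j-\ell)_+/\ell\}$. Set $\chi_{2j}=(1-\chi_{1j}^2)^{1/2}$. Then $(\chi_{2i}-\chi_{2j})^2\le2|i-j|/\ell$, so (7) holds with $\beta=3/\ell$.

Apply (7) to $F+K-\mu I$, which is non-negative on $J$ by (20), and discard the term containing $\chi_2y$. Since $K\succeq0$,

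$$
\langle(F-\mu I)Ty,Ty\rangle\le\langle(F+K-\mu I)y,y\rangle+C\ell^{-1}\|y\|^2. \tag{24}
$$

The vector $Ey$ lies within $C2^{-\theta\ell}\|y\|$ of $(I-T_0)y\in Y_{2\ell}$, and $Ky$ is a polynomial of bounded degree. Hence (21) and Lemma 2(2)–(3) give

$$
|\langle Ky+FEy,v_\perp\rangle|\le C2^{-\theta\ell}\|y\|\,\|v_\perp\|. \tag{25}
$$

*Step 4: condition (10a).* Since $Ev_\perp=0$ and $Ev_J\in J$, identity (11) gives

$$
\mathcal B(v)=\mathcal B(v_J)+\mu\|v_\perp\|^2+2\langle FEv_J,v_\perp\rangle.
$$

By (22) and $\langle\zeta,z\rangle=0$,

$$
\langle Fv_J,v_J\rangle=\langle Fz,z\rangle+\langle(F+2K)y,y\rangle+2\langle\zeta,v_J\rangle,
$$
$$
FEv_J=\sigma+\zeta+Ky+FEy-FTz.
$$

Combining these three identities yields

$$
\begin{aligned}
\mathcal B(v)={}&\langle Fz,z\rangle+\langle(F+2K)y,y\rangle-\langle(F-\mu I)Tv_J,Tv_J\rangle+\mu\|v_\perp\|^2\\
&+2\langle Ky+FEy,v_\perp\rangle+2\langle\zeta,v\rangle+2\langle\sigma-FTz,v_\perp\rangle.
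\end{aligned}
$$

The first term is at least $\varepsilon\|z\|^2$, because $z\in J_H$. By (23), the last two terms are bounded by $C\delta\|v\|^2$, and so is the error made by replacing $Tv_J$ with $Ty$. With (24) and (25), we conclude that

$$
\mathcal B(v)\ge\varepsilon\|z\|^2+(\mu-C/\ell)\big(\|y\|^2+\|v_\perp\|^2\big)-C\delta\|v\|^2.
$$

Finally, $\|v\|^2\le2(\|z\|^2+\|y\|^2+\|v_\perp\|^2)$. The right-hand side is therefore non-negative when $C/\ell\le\mu/2$ and $2C\mathrm e^{-\kappa N}\le\min(\varepsilon,\mu/2)$. These conditions hold for $\ell\ge\ell_0$, $N\ge N_0$ and the stated margin. □
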